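\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rn}{\mathrm{RN}}
\newcommand{\sr}{\mathrm{SR}}
\newcommand{\sre}{\mathrm{SR}_{\eps}}
\newcommand{\srl}{\mathrm{SR}^{\lambda}}
\newcommand{\fix}{\mathrm{fi}}
\newcommand{\SC}{\mathrm{SC}(\mu,L)}
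\newcommand{\PL}{\mathrm{PL}(\mu,L)}
\DeclareMathOperator{\dist}{dist}

\title{On Optimal Stochastic Rounding and the Number of Guard Bits\\ for Exact Convergence of the Gradient Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When its iterates are stored in low precision, the gradient descent method may miss a minimizer even if that minimizer is exactly representable. We determine how many guard bits prevent this, and which rounding should be used. For smooth strongly convex problems with condition number $\kappa$, a stochastic rounding that is biased towards the target format reaches the minimizer exactly, at a linear rate and in every dimension, if the number $b$ of guard bits satisfies $2^b>(\kappa+1)^2/(8\kappa)$. Under the reverse strict inequality, every algorithm that evaluates the objective only at points of the working format needs exponentially many evaluations in the dimension $n$. Without guard bits, the threshold is $\kappa=3+2\sqrt2$. For minimizers that are not representable, the same scheme attains the representation error up to an explicit factor, which is optimal. More generally, for every continuous coordinate-wise error measure, gradient descent with a scalar rounding rule attains the best worst-case accuracy of all algorithms with subexponentially many evaluations. Under the Polyak--{\L}ojasiewicz inequality alone, and for $\kappa$ above an absolute constant, $\log_2(\kappa\sqrt n)+\mathcal O(1)$ guard bits are necessary and sufficient for exact recovery with polynomially many evaluations.
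\end{abstract}

\section{Introduction}\label{sec:intro}
Short number formats reduce the memory and the energy needed to train a model. They also change the behavior of the gradient descent method (GD). With \emph{round to nearest} ($\rn$), small updates are lost and GD stagnates. \emph{Stochastic rounding} ($\sr$) retains these updates on average \cite{gupta,connolly}, but adds noise that keeps the iterates away from the minimizer. The designer of a low-precision optimizer has to decide how many bits to keep, how to round, and whether to pay for a high-precision copy of the weights \cite{courbariaux}.

Xia, Massei, and Hochstenbach \cite{xia} study the choice of the rounding in fixed-point arithmetic under the \emph{Polyak--{\L}ojasiewicz inequality} (PL). They prove linear convergence while the gradient components are large compared with the rounding precision, and they improve the bound by using the biased rounding $\sre$ of \cite{xiafloat}. Their experiments show something that this theory does not reach: on Himmelblau's function, stochastic rounding lands \emph{exactly} on a representable minimizer \cite[Sec.~6.3]{xia}. We ask when such exact convergence can be guaranteed, and which rounding is best once the rounding errors dominate.

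\medskip
\noindent\textbf{Previous work.}
The bounds for $\sr$ in \cite{li2017,lidesa} contain an additive term that depends on the grid spacing and does not vanish for a representable minimizer. Kim and Park \cite{kimpark} show that the obstruction is real. For quadratics with a fixed nontrivial spectrum and a random eigenbasis, GD with $\sr$ needs $e^{\Theta(n)}$ steps to hit a representable minimizer in $\R^n$, even when the condition number is close to one. They obtain $\mathcal O(\log n)$ steps under structural conditions on the Hessian, such as diagonal dominance. Markov et al.~\cite{markov} treat PL functions on a randomly shifted grid that is refined by a factor of order $\kappa^2$, and compare the result with an average over shifted coarse grids. Xu et al.~\cite{xu} use nonlinear rounding probabilities and prove error floors that are tight for their methods. The lower bounds in \cite{kimpark,xu} concern particular iterations, and leave open what another rounding, or another algorithm, could achieve.

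Several of our tools come from neighboring areas. Multiplying the contraction factor of a gradient step by the expansion factor of a projection is a standard argument in low-dimensional recovery \cite{oymak,joundi}. Liu and Barber \cite{liubarber} optimize over thresholding operators and find a condition number threshold that is sharp among iterative thresholding methods. Piecewise linear maps that pull weights towards quantized values appear in \cite{dockhorn,parq}. Hiding a random direction from an oracle by concentration of measure is a classical route to lower bounds; see, e.g., \cite{ny,singer}.

\medskip
\noindent\textbf{Contributions of the paper.}
We introduce a stochastic rounding whose bias points towards the format in which the answer is wanted. For strongly convex problems it gives exact convergence with a number of guard bits that is independent of the dimension, with no structural condition on the Hessian. We prove that both this number and the accuracy reached for nonrepresentable minimizers are optimal among all algorithms, including those with momentum, error feedback, or high-precision master weights. We then show that the optimality of GD with a scalar rounding rule holds for every continuous coordinate-wise error measure. Finally, we determine up to an additive constant the number of guard bits needed under the PL inequality, where a dependence on the dimension is unavoidable.

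\medskip
\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the corresponding distance to a set, and $\E$ for expectation. The iterates are stored in a \emph{working format} $\F\subset\R$. It is obtained from a \emph{target format} $\T\subseteq\F$ by dividing each gap of $\T$ into $M$ equal parts, so that $M=2^b$ corresponds to $b$ guard bits. In fixed-point arithmetic with rounding precision $u$, we have $\F=u\Z$ and $\T=Mu\Z$.

\subsection{Problem setting}\label{sec:setting}
We consider the unconstrained minimization of a function with the following properties.

\medskip
\noindent\textbf{Problem Assumption.}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient and a unique minimizer $\bx^*$, with $f^*:=f(\bx^*)$. For $0<\mu<L$, we write $f\in\SC$ if $f$ is $\mu$-strongly convex, and $f\in\PL$ if
\[
2\mu\,(f(\bx)-f^*)\le\|\nabla f(\bx)\|^2\qquad\text{for all }\bx\in\R^n.
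\]

The first class is contained in the second \cite{karimi}. Throughout the paper,
\begin{equation}\label{eq:constants}
\kappa:=\frac L\mu,\qquad t:=\frac2{L+\mu},\qquad q:=\frac{\kappa-1}{\kappa+1},\qquad K:=\frac{q^2}{1-q^2}=\frac{(\kappa-1)^2}{4\kappa}.
\end{equation}
Our upper bounds for $\SC$ use only the following property of an exact gradient step.

\begin{theorem}[{\cite[Thm.~2.1.15]{nesterov}}]\label{thm:exact}
If $f\in\SC$, then $\|\bx-t\,\nabla f(\bx)-\bx^*\|\le q\,\|\bx-\bx^*\|$ for all $\bx\in\R^n$.
\end{theorem}

A \emph{rounding rule} $\fix$ assigns to each $y\in\R$ a random element of $\F$, whose distribution depends only on $y$. It acts on vectors coordinate-wise, with fresh randomness at each use. Starting from $\bx^{(0)}\in\F^n$, GD with this rule is
\begin{equation}\label{eq:gd}
\by^{(k)}=\bx^{(k)}-t\,\nabla f(\bx^{(k)}),\qquad \bx^{(k+1)}=\fix(\by^{(k)}).
\end{equation}
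Only $\bx^{(k)}$ is kept between steps. We compare \eqref{eq:gd} with a much larger class of algorithms.

\begin{definition}[$\F$-method]\label{def:method}
An $\F$-method with $N$ queries is a randomized algorithm that adaptively selects at most $N$ points of $\F^n$, receives the exact values of $f$ and $\nabla f$ at each of them, and returns a vector $\widehat\bx\in\R^n$. It knows $\mu$, $L$, $\F$, and $\T$, and it may use unlimited memory and exact arithmetic.
\end{definition}

\subsection{Main theoretical contributions}
We distinguish three cases. In Case~I, $f\in\SC$ and the error is the distance to $\bx^*$. The deciding condition is
\begin{equation}\label{eq:threshold}
M>\frac{(\kappa+1)^2}{8\kappa},\qquad\text{or equivalently}\qquad K<2M-1.
\end{equation}
If it holds, then GD with the rounding of Definition~\ref{def:srl} satisfies
\begin{equation}\label{eq:main}
\E\,\|\bx^{(k)}-\bx^*\|^2\le\rho^k\,\|\bx^{(0)}-\bx^*\|^2+C^2\,\dist(\bx^*,\T^n)^2,
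\qquad C:=\frac{\sqrt{1+K}}{M-\sqrt{(M-1)^2+K}},
\end{equation}
where $\rho<1$ depends only on $\kappa$ and $M$. For a representable minimizer the last term vanishes. No $\F$-method with subexponentially many queries and output in $\F^n$ achieves a smaller constant than $C$. If $K>2M-1$, then every $\F$-method needs exponentially many queries to find a representable minimizer. For instance, no guard bit is needed for $\kappa<3+2\sqrt2$, while $\kappa=10$, $100$, and $1000$ require exactly $1$, $4$, and $7$ guard bits in high dimension.

In Case~II, $f\in\SC$ and the error is an arbitrary continuous function of the coordinates, averaged over them. We express the best worst-case error of $\F$-methods by a scalar variational formula, and we show that \eqref{eq:gd} attains it with a suitable rule. In Case~III, $f\in\PL$, and the requirement $M\approx\kappa/8$ of \eqref{eq:threshold} becomes $M\asymp\kappa\sqrt n$. Table~\ref{tab:summary} lists the results.

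\begin{table}[ht]
\centering\small
\caption{Overview of the results.}\label{tab:summary}
\begin{tabular}{@{}clll@{}}
\toprule
Case & Result & Method & Reference\\ \midrule
I & Linear rate and constant $C$ & GD with $\srl$ & Theorem~\ref{thm:upper}\\
 & Exact convergence, with gradient errors & GD with $\srl$ & Corollary~\ref{cor:exact}\\
 & Optimality of \eqref{eq:threshold} and of $C$ & All $\F$-methods & Theorem~\ref{thm:lower}\\
 & $\frac12\log_2n-\mathcal O(1)$ guard bits are needed & GD with $\rn$, $\sr$, $\sre$ & Proposition~\ref{prop:classical}\\[1mm]
II & Optimal accuracy for any error measure & GD and all $\F$-methods & Theorem~\ref{thm:general}\\[1mm]
III & $\log_2(\kappa\sqrt n)+\mathcal O(1)$ guard bits & GD and all $\F$-methods & Theorem~\ref{thm:pl}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:rounding} introduces the formats and the new rounding. Section~\ref{sec:information} identifies when queries in $\F^n$ reveal nothing about the minimizer. The three cases are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:comparison} gives a comparison with the classical rounding methods, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

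\section{Number representation and rounding schemes}\label{sec:rounding}
We first fix the formats and recall the existing rounding methods. We then define the new one and bound its mean square error.

\subsection{Formats and guard bits}
A \emph{format} is a subset of $\R$ with at least two elements and no accumulation point. A \emph{gap} is the closed interval between two consecutive elements. Let $\T$ be a format and $M\ge1$ an integer. The working format $\F$ consists of $\T$ and the points that divide each gap of $\T$ into $M$ equal parts. Adding $b$ fractional bits to a fixed-point format has this effect with $M=2^b$. So does adding $b$ significand bits to a floating-point format, within its range. Unless $\F=u\Z$ is specified, the results hold for every format.

\subsection{Review of rounding methods}
Let $y$ lie in a gap $[y_-,y_+]$ of $\F$. The rule $\rn$ returns the nearer endpoint. The rule $\sr$ returns $y_+$ with probability $(y-y_-)/(y_+-y_-)$ and $y_-$ otherwise. It is unbiased, and
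\begin{equation}\label{eq:srvar}
\E\,(\sr(y)-s)^2=(y-s)^2+(y-y_-)(y_+-y)\qquad\text{for all }s\in\R.
\end{equation}
The rule $\sre$ raises the probability of rounding away from zero by $\eps$, up to a maximum of one. In \cite{xia} it is applied to the scaled gradient, which biases the step in a descent direction.

Equation \eqref{eq:srvar} shows the difficulty with $\sr$. If $s\in\F$ and $y$ is close to $s$, the variance is linear in $|y-s|$, whereas the squared error before rounding is quadratic. A small error that is spread over many coordinates is therefore amplified by a large factor.

\subsection{Biasing towards the target format}
We move $y$ slightly towards the nearest point of $\T$ before applying $\sr$.

\begin{definition}[target-biased stochastic rounding]\label{def:srl}
Let $\lambda>0$. If $y$ lies in a gap $[z_-,z_+]$ of $\T$ with midpoint $\bar z$, set
\[
P_\lambda(y):=\min\Big\{z_+,\ \max\Big\{z_-,\ y+\frac{y-\bar z}{\lambda}\Big\}\Big\}.
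\]
If $y$ lies outside the range of $\T$, let $P_\lambda(y)$ be the nearest point of $\T$. We define $\srl(y):=\sr(P_\lambda(y))$, where $\sr$ rounds to $\F$.
\end{definition}

We will use values $\lambda\ge M-1$, for which the bias is at most half a gap of $\F$. In the simplest case, $\F=\T=u\Z$ and $\lambda=1$, the rule is $\rn(y+\xi)$ with $\xi$ uniform on $[-u/4,u/4]$. This is the usual implementation of $\sr$ with half the noise amplitude.

\begin{lemma}\label{lem:scalar}
Let $0<\lambda<2M-1$. For all $y,s\in\R$,
\begin{equation}\label{eq:scalar}
\E\,(\srl(y)-s)^2\le\Big(1+\frac1\lambda\Big)(y-s)^2+B_\lambda\dist(s,\T)^2,
\qquad B_\lambda:=\frac{\lambda+(M-1)^2}{\lambda\,(2M-1-\lambda)}.
\end{equation}
If $s\in\T$, then \eqref{eq:scalar} also holds for $\lambda=2M-1$, with the last term omitted.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. For $s\in\T$ the bound is purely multiplicative, so summing it over the coordinates introduces no dependence on $n$.

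\section{The information available in finite precision}\label{sec:information}
Our lower bounds use objectives that have different minimizers but agree with one fixed quadratic at all points that a method is likely to query. For $\bc\in\R^n$, let
\[
f_{\bc}(\bx):=\frac1{2t}\,\|\bx-\bc\|^2.
\]

\subsection{Hiding a minimizer}
The next lemma moves the minimizer of $f_\bc$ from $\bc$ to $\bz$. It leaves the function unchanged at points that are far enough from $\bc$, in directions nearly orthogonal to $\bz-\bc$.

\begin{lemma}\label{lem:hide}
For all $\bc,\bz\in\R^n$ there is a function $f_{\bc,\bz}\in\SC$ with minimizer $\bz$ that coincides with $f_\bc$ on the open set
\[
W_{\bc,\bz}:=\Big\{\bx\in\R^n:\ 4\,|(\bz-\bc)^T(\bx-\bc)|<q\,\big(\|\bx-\bc\|^2-K^{-1}\|\bz-\bc\|^2\big)\Big\}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, applies an extension theorem of Wells.

\subsection{A condition under which queries are uninformative}
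Let $\nu$ be a finitely supported probability measure on $\R$, with mean $c(\nu)$ and variance $V(\nu)$. We think of $\nu$ as describing what is known about one coordinate of $\bx^*$, and we set
\begin{equation}\label{eq:delta}
D(\nu):=\dist(c(\nu),\F)^2,\qquad \Delta(\nu):=K\,D(\nu)-V(\nu).
\end{equation}
Queries are uninformative when $\Delta$ is positive on average, that is, when the remaining variance is less than $K$ times the squared distance from the mean to the working format.

\begin{proposition}\label{prop:blind}
Let $S$ be a compact interval and $\alpha>0$. There is $\gamma_0>0$, depending only on $S$, $\alpha$, $\F$, and $\kappa$, with the following property. Let $\bz$ have independent coordinates with finitely supported laws $\nu_1,\dots,\nu_n$ on $S$, let $\bc:=\E\,\bz$, and suppose that
\[
\sum_{i=1}^n\Delta(\nu_i)\ge\alpha n.
\]
Run an $\F$-method with $N$ queries on $f_{\bc,\bz}$ and on $f_\bc$, with the same internal randomness, independent of $\bz$. Then the two outputs differ with probability at most $(2N+1)\,e^{-\gamma_0n}$.
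\end{proposition}

\begin{proof}
Let $B$ be an upper bound for the length of $S$ and for $\dist(\cdot,\F)$ on $S$. Put $d^2:=\sum_iD(\nu_i)$. Then $\alpha n/K\le d^2\le B^2n$, and $\|\bx-\bc\|\ge d$ for all $\bx\in\F^n$.

Hoeffding's inequality \cite{hoeffding} states that a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by at least $\tau$ with probability at most $\exp(-2\tau^2/\sum_il_i^2)$. Hence, except with probability $\exp(-\alpha^2n/(2B^4))$,
\begin{equation}\label{eq:norm}
\|\bz-\bc\|^2\le\sum_{i=1}^nV(\nu_i)+\tfrac12\alpha n\le Kd^2-\tfrac12\alpha n\le(1-\delta)\,Kd^2,\qquad\delta:=\frac{\alpha}{2KB^2}\le\frac12.
\end{equation}
Fix $\bx\in\F^n$. If \eqref{eq:norm} holds, then $\|\bx-\bc\|^2-K^{-1}\|\bz-\bc\|^2\ge\delta\|\bx-\bc\|^2$. Thus $\bx\in W_{\bc,\bz}$ unless
\begin{equation}\label{eq:leak}
|(\bz-\bc)^T(\bx-\bc)|\ge\tfrac14\,q\,\delta\,\|\bx-\bc\|^2.
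\end{equation}
By Hoeffding's inequality, \eqref{eq:leak} has probability at most
\[
2\exp\Big(-\frac{q^2\delta^2\|\bx-\bc\|^2}{8B^2}\Big)\le2\exp\Big(-\frac{q^2\delta^2\alpha\,n}{8KB^2}\Big).
\]
Now condition on the internal randomness. The queries of the run on $f_\bc$ are then fixed points of $\F^n$ that do not depend on $\bz$. By the union bound, they all lie in $W_{\bc,\bz}$ except with probability $(2N+1)e^{-\gamma_0n}$, for a suitable $\gamma_0$. On this open set the two functions have the same values and gradients. By induction on the queries, the two runs then coincide.
\end{proof}

Since $W_{\bc,\bz}$ is open, access to higher derivatives would not help.

\section{Convergence analysis for the three cases}\label{sec:analysis}
In each case we first give a guarantee for GD, and then show that no $\F$-method can improve on it in high dimension.

\subsection{Case I: strong convexity and the distance to the minimizer}

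\begin{theorem}\label{thm:upper}
Let $f\in\SC$ and suppose that \eqref{eq:threshold} holds. Set
\[
\sigma:=\sqrt{(M-1)^2+K},\qquad\lambda:=M\sigma-(M-1)^2,\qquad\rho:=q^2\Big(1+\frac1\lambda\Big).
\]
Then $\rho<1$, and \eqref{eq:gd} with $\fix=\srl$ satisfies \eqref{eq:main} for every $\bx^{(0)}\in\F^n$ and every $k\ge0$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:threshold} says that $\sigma<M$. Therefore
\[
2M-1-\lambda=M(M-\sigma)>0,\qquad\lambda-K=\sigma(M-\sigma)>0.
\]
Since $q^2=K/(1+K)$, it follows that
\[
1-\rho=\frac{\lambda-K}{\lambda(1+K)}=\frac{\sigma(M-\sigma)}{\lambda(1+K)}>0,\qquad
B_\lambda=\frac{\sigma}{\lambda(M-\sigma)},\qquad\frac{B_\lambda}{1-\rho}=C^2.
\]
Apply Lemma~\ref{lem:scalar} with $y=y_i^{(k)}$ and $s=x_i^*$, sum over $i$, and use Theorem~\ref{thm:exact}. This gives
\[
\E\,\big[\,\|\bx^{(k+1)}-\bx^*\|^2\ \big|\ \bx^{(k)}\big]\le\rho\,\|\bx^{(k)}-\bx^*\|^2+B_\lambda\dist(\bx^*,\T^n)^2.
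\]
Taking expectations and summing the geometric series proves \eqref{eq:main}.
\end{proof}

Because $f(\bx)-f^*\le\frac L2\|\bx-\bx^*\|^2$, the theorem also bounds the objective values. It needs no lower bound on the gradient components, and so it remains valid up to the minimizer.

For a representable minimizer we may take $\lambda=2M-1$, which does not depend on $\kappa$. Exact convergence then also tolerates small absolute errors in the computed gradient step, such as those of a fixed-point evaluation of $t\,\nabla f$.

\begin{corollary}\label{cor:exact}
Let $\F=u\Z$, $\T=Mu\Z$, $\lambda=2M-1$, and $f\in\SC$ with $\bx^*\in\T^n$. Let $\bx^{(k+1)}=\srl(\widetilde\by^{(k)})$, where the computed vector satisfies $|\widetilde y^{(k)}_i-y^{(k)}_i|\le\eta u$ for all $i$ and $k$, with $0\le\eta<\frac14$. Then
\[
P(\bx^{(k)}\ne\bx^*)\le\frac{\E\,\|\bx^{(k)}-\bx^*\|^2}{u^2}\le\rho_\eta^{\,k}\ \frac{\|\bx^{(0)}-\bx^*\|^2}{u^2},
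\qquad\rho_\eta:=\frac{2M}{2M-1}\cdot\frac{q^2}{(1-4\eta)^2}.
\]
\end{corollary}

\begin{proof}
Let $s\in\T$ and $|\widetilde y-y|\le\eta u$. If $|\widetilde y-s|\le u/4$, then $P_\lambda(\widetilde y)=s$, so $\srl(\widetilde y)=s$. Otherwise, $|y-s|\ge(1-4\eta)|\widetilde y-s|$. By Lemma~\ref{lem:scalar}, in both situations
\[
\E\,(\srl(\widetilde y)-s)^2\le\frac{2M}{2M-1}\cdot\frac{(y-s)^2}{(1-4\eta)^2}.
\]
Summing over the coordinates and applying Theorem~\ref{thm:exact} at each step gives the second inequality. The first is Markov's inequality, since distinct points of $\F^n$ are at distance at least $u$.
\end{proof}

We have $\rho_0<1$ exactly when \eqref{eq:threshold} holds. In that case, for fixed $\kappa$ and $M$ and an initial error of $\mathcal O(u)$ per coordinate, GD reaches $\bx^*$ in $\mathcal O(\log n)$ steps with high probability and stays there. With one more guard bit we have $M\ge(\kappa+1)^2/(4\kappa)$, and hence
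\[
\rho_0\le\frac{2q^2}{1+q^2}=1-\frac{2\kappa}{\kappa^2+1}\le1-\frac1\kappa.
\]
The number of steps is then of the same order as in exact arithmetic. We now show that neither the threshold nor the constant can be improved.

\begin{theorem}\label{thm:lower}
Fix $\T$, $M$, $\mu$, and $L$.
\begin{enumerate}
\item[(a)] If $K>2M-1$, there is $\gamma>0$ such that, for all large $n$ and every $\F$-method with at most $e^{\gamma n}$ queries, some $f\in\SC$ with $\bx^*\in\T^n$ satisfies $P(\widehat\bx=\bx^*)\le e^{-\gamma n}$.
\item[(b)] If $K<2M-1$ and $0<C'<C$, there is $\gamma>0$ such that, for all large $n$ and every $\F$-method with at most $e^{\gamma n}$ queries and output in $\F^n$, some $f\in\SC$ satisfies
\[
\E\,\|\widehat\bx-\bx^*\|^2>C'^{\,2}\dist(\bx^*,\T^n)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We shift and rescale the variable, and rescale the objective so that $\mu$ and $L$ are unchanged. We may thus assume that $[0,M]$ is a gap of $\T$, and then $\F\cap[0,M]=\{0,1,\dots,M\}$.

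Let $0<K'<K$ with $K'\le2M-1$, and put $\sigma':=\sqrt{(M-1)^2+K'}\in(M-1,M]$. The number $\frac12$ lies strictly between the two points $(M\pm\sigma')/2$. Let $\nu$ be the law on these two points with mean $\frac12$. Then
\[
V(\nu)=\frac{\sigma'^2-(M-1)^2}4=\frac{K'}4,\qquad D(\nu)=\frac14,\qquad\Delta(\nu)=\frac{K-K'}4>0.
\]
Let $\bz$ have independent coordinates with law $\nu$. Denote by $\widehat\bx$ and $\widehat\bx_0$ the outputs on $f_{\bc,\bz}$ and $f_\bc$. The vector $\widehat\bx_0$ is independent of $\bz$. If $\gamma\le\gamma_0/2$, Proposition~\ref{prop:blind} gives $P(\widehat\bx\ne\widehat\bx_0)\le3e^{-\gamma_0n/2}$.

For (a), take $K'=2M-1$. Then $\bz\in\{0,M\}^n\subseteq\T^n$ and $\nu(\{M\})=1/(2M)$, so
\[
P(\widehat\bx=\bz)\le3e^{-\gamma_0n/2}+\Big(1-\frac1{2M}\Big)^n.
\]
This is at most $e^{-\gamma n}$ for small $\gamma$ and large $n$. The bound holds on average over $\bz$, and hence for some $\bz$.

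For (b), choose $K'$ so close to $K$ that $\sqrt{1+K'}>C'(M-\sigma')$. Clipping the output to $[0,M]^n$ keeps it in $\F^n$ and does not increase the error, so we may assume that it lies in this cube. By independence,
\[
\E\,\|\widehat\bx_0-\bz\|^2=\E\,\|\widehat\bx_0-\bc\|^2+nV(\nu)\ge\tfrac14\,n\,(1+K').
\]
Therefore $\E\,\|\widehat\bx-\bz\|^2\ge\frac14n(1+K')-3nM^2e^{-\gamma_0n/2}$. Every value of $\bz$ has $\dist(\bz,\T^n)^2=\frac14n(M-\sigma')^2$. For large $n$ the claimed inequality holds on average, and hence for some $\bz$.
\end{proof}

In these examples the minimizer lies in a single known cell of $\T^n$. The obstruction therefore does not come from a poor starting point or from overflow.

\subsection{Case II: strong convexity and an arbitrary error measure}
The agreement between Theorems~\ref{thm:upper} and~\ref{thm:lower} reflects a duality between rounding rules and the laws in Proposition~\ref{prop:blind}. Let $S$ be a compact interval of positive length, let $A\subset\R$ be a nonempty compact set of admissible outputs, and let $\ell:A\times S\to\R$ be continuous. For $\widehat\bx\in A^n$ and $\bx^*\in S^n$, define
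\[
\mathcal L(\widehat\bx,\bx^*):=\frac1n\sum_{i=1}^n\ell(\widehat x_i,x_i^*).
\]
This includes powers of the absolute error, errors weighted by the size of $x_i^*$, and the excess over the representation error. The set $A$ need not be contained in $\F$, so a method may return its master weights.

Let $\mathcal P$ be the set of finitely supported probability measures on $S$. With $\Delta$ as in \eqref{eq:delta}, set
\begin{equation}\label{eq:value}
\ell^*(\nu):=\min_{a\in A}\int\ell(a,s)\,d\nu(s),\qquad
\mathcal E:=\min_{\beta\ge0}\ \sup_{\nu\in\mathcal P}\ \big(\ell^*(\nu)+\beta\,\Delta(\nu)\big).
\end{equation}
The supremum is Lipschitz in $\beta$, because $\ell^*$ and $\Delta$ are bounded. It tends to infinity with $\beta$, because a point mass in $S\setminus\F$ has $\Delta>0$. Thus the minimum is attained at some $\beta_*$.

\begin{theorem}\label{thm:general}
The number $\mathcal E$ is the optimal worst-case error in the following sense.
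\begin{enumerate}
\item[(a)] There are a rounding rule $\fix$ and a randomized scalar map $G:\R\to A$, independent of $n$ and $f$, with the following property. Run \eqref{eq:gd} for $k$ steps, choose $j$ uniformly in $\{0,\dots,k-1\}$, and set $\widehat x_i:=G(y_i^{(j)})$. For every $f\in\SC$ with $\bx^*\in S^n$,
\[
\E\,\mathcal L(\widehat\bx,\bx^*)\le\mathcal E+\frac{\beta_*K\,\|\bx^{(0)}-\bx^*\|^2}{n\,k}.
\]
\item[(b)] For every $\eta>0$ there is $\gamma>0$ such that, for all large $n$ and every $\F$-method with at most $e^{\gamma n}$ queries and output in $A^n$, some $f\in\SC$ with $\bx^*\in S^n$ satisfies
\[
\E\,\mathcal L(\widehat\bx,\bx^*)\ge\mathcal E-\eta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\F'$ be the finite set of points of $\F$ that are nearest to some point of $S$. Fix $y\in\R$. For a probability measure $\pi$ on $\F'\times A$ and $\nu\in\mathcal P$, put
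\[
\Psi(\pi,\nu):=\iint\Big(\ell(a,s)+\beta_*K\,(x-s)^2-\beta_*(K+1)\,(y-s)^2\Big)\,d\pi(x,a)\,d\nu(s).
\]
Given $\nu$, let $\pi$ be the point mass at $(x,a)$, where $x$ is nearest to $c(\nu)$ and $a$ attains $\ell^*(\nu)$. Then $\int(x-s)^2d\nu=D(\nu)+V(\nu)$ and $\int(y-s)^2d\nu\ge V(\nu)$. Hence
\[
\Psi(\pi,\nu)\le\ell^*(\nu)+\beta_*\Delta(\nu)\le\mathcal E.
\]
In the weak topology, $\Psi$ is affine and continuous in each argument, both domains are convex, and the domain of $\pi$ is compact. Under these hypotheses, the minimax theorem \cite{sion} gives $\min_\pi\sup_\nu\Psi=\sup_\nu\min_\pi\Psi\le\mathcal E$. Let $\pi_y$ attain the minimum, and let $\fix(y)$ and $G(y)$ have its two marginal laws. Taking point masses for $\nu$, we obtain
\[
\E\,\ell(G(y),s)+\beta_*K\ \E\,(\fix(y)-s)^2\le\mathcal E+\beta_*(K+1)\,(y-s)^2\qquad(y\in\R,\ s\in S).
\]
Apply this with $y=y_i^{(j)}$ and $s=x_i^*$, and average over $i$. By Theorem~\ref{thm:exact} and the identity $(K+1)q^2=K$,
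\[
\E\,\mathcal L(G(\by^{(j)}),\bx^*)+\frac{\beta_*K}n\,\E\,\|\bx^{(j+1)}-\bx^*\|^2\le\mathcal E+\frac{\beta_*K}n\,\E\,\|\bx^{(j)}-\bx^*\|^2.
\]
Averaging over $j=0,\dots,k-1$ proves (a).

(b) We claim that the convex hull of $\{(\Delta(\nu),\ell^*(\nu)):\nu\in\mathcal P\}$ meets the open quadrant $(0,\infty)\times(\mathcal E-\eta/2,\infty)$. Otherwise a line separates the two convex sets. Then there are $\beta_1,\beta_2\ge0$, not both zero, with
\[
\beta_1\Delta(\nu)+\beta_2\,\ell^*(\nu)\le\beta_2\,(\mathcal E-\eta/2)\qquad\text{for all }\nu\in\mathcal P.
\]
Some $\nu$ has $\Delta(\nu)>0$, so $\beta_2>0$. The choice $\beta=\beta_1/\beta_2$ now contradicts \eqref{eq:value}, which proves the claim.

Thus there are finitely many laws $\nu^{(j)}\in\mathcal P$ and weights $w_j\ge0$ with sum one such that
\[
2\alpha:=\sum_jw_j\,\Delta(\nu^{(j)})>0,\qquad\sum_jw_j\,\ell^*(\nu^{(j)})>\mathcal E-\eta/2.
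\]
Let $\bz$ have independent coordinates, of which $w_jn+\mathcal O(1)$ have law $\nu^{(j)}$. For large $n$, Proposition~\ref{prop:blind} applies. The output $\widehat\bx_0$ on $f_\bc$ is independent of $\bz$, so
\[
\E\,\mathcal L(\widehat\bx_0,\bz)\ge\frac1n\sum_{i=1}^n\ell^*(\nu_i)\ge\mathcal E-\frac\eta2-\mathcal O\Big(\frac1n\Big).
\]
With $\gamma=\gamma_0/2$, the expected error on $f_{\bc,\bz}$ differs from the left-hand side by at most $6\max|\ell|\,e^{-\gamma_0n/2}$. For large $n$, the assertion holds on average over $\bz$, and hence for some $\bz$.
\end{proof}

For a starting point with bounded coordinates, the number of steps in (a) does not depend on $n$. Consequently, in high dimension, extra optimizer state cannot improve the worst-case limiting accuracy on $\SC$, although it may reduce the number of steps. A well-chosen scalar rule already achieves that accuracy.

\subsection{Case III: the Polyak--{\L}ojasiewicz inequality}
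Under the PL inequality alone, the negative gradient need not point towards $\bx^*$. This allows a minimizer to be hidden at the end of a long valley. The following counterpart of Lemma~\ref{lem:hide} is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:valley}
There is an absolute constant $L_0$ with the following property. For every $R\ge1$ and every unit vector $\bv\in\R^n$, there is a function $g$ with $L_0$-Lipschitz gradient and unique minimizer $R\bv$ such that
\[
g(\bx)-g(R\bv)\le103\,R\,\|\nabla g(\bx)\|^2\qquad\text{for all }\bx\in\R^n,
\]
and $g=\frac12\|\cdot\|^2$ in a neighborhood of every $\bx$ with $\|\bx\|\ge1$ and $\bv^T\bx\le\frac12\|\bx\|$.
\end{lemma}

Part (a) of the next theorem is the standard perturbation bound. Part (b) shows that its requirement on $M$ is necessary, up to a constant, for every method.

\begin{theorem}\label{thm:pl}
Let $\F=u\Z$ and $\T=Mu\Z$.
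\begin{enumerate}
\item[(a)] Let $M\ge2\kappa\sqrt n$ and $f\in\PL$ with $\bx^*\in\T^n$. For GD with $\rn$ and stepsize $1/L$, the point of $\T^n$ nearest to $\bx^{(k)}$ is $\bx^*$ whenever
\[
e^{k/\kappa}\ge\frac{16\,(f(\bx^{(0)})-f^*)}{\mu M^2u^2}.
\]
\item[(b)] There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $m\in\{1,\dots,n\}$ satisfy $M\sqrt m\le\kappa\sqrt n/\kappa_0$. For every $\F$-method with $N$ queries, some $f\in\PL$ with $\bx^*\in\T^n$ satisfies
\[
P(\widehat\bx=\bx^*)\le(N+1)\,\Big(\frac{C_0\,m}n\Big)^{m/64}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\by=\bx-L^{-1}\nabla f(\bx)$ and $\bx'=\rn(\by)$. The Lipschitz continuity of $\nabla f$ and the PL inequality give
\[
f(\bx')\le f(\bx)-\frac{\|\nabla f(\bx)\|^2}{2L}+\frac L2\,\|\bx'-\by\|^2\le f(\bx)-\frac{f(\bx)-f^*}\kappa+\frac{Lnu^2}8.
\]
Hence $f(\bx^{(k)})-f^*\le e^{-k/\kappa}(f(\bx^{(0)})-f^*)+\kappa Lnu^2/8$. The PL inequality implies the growth bound $f(\bx)-f^*\ge\frac\mu2\|\bx-\bx^*\|^2$ \cite[App.~A]{karimi}. Therefore
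\[
\|\bx^{(k)}-\bx^*\|^2\le\frac{M^2u^2}8+\frac{\kappa^2nu^2}4<\frac{M^2u^2}4,
\]
which proves (a).

(b) Rescale so that $u=1$. Take $\kappa_0:=2472\,L_0$ and $C_0:=2^{71}$. We may assume that $C_0m\le n$, since otherwise the bound exceeds one. Choose $m$ disjoint blocks of $\lfloor n/m\rfloor\ge n/(2m)$ coordinates each. In each block select one position, uniformly and independently. Let $\bz$ equal $M$ at the selected positions and zero elsewhere. Set
\[
\Gamma:=\frac{6\kappa}{\kappa_0}\ge6,\qquad d:=\frac{M\sqrt m}{\Gamma}\le\frac{\sqrt n}6,\qquad\bc:=\frac d{\sqrt n}\,(1,\dots,1)^T.
\]
Then $\bz\in\T^n$, $\|\bz\|=\Gamma d$, and $\dist(\bc,\Z^n)=\|\bc\|=d$. Apply Lemma~\ref{lem:valley} with $R\bv=(\bz-\bc)/d$, so that $\Gamma-1\le R\le\Gamma+1$, and define
\[
f(\bx):=\frac{Ld^2}{L_0}\ g\Big(\frac{\bx-\bc}d\Big).
\]
This function has an $L$-Lipschitz gradient and the unique minimizer $\bz$. It satisfies $f-f^*\le103\,RL_0L^{-1}\|\nabla f\|^2$. Since $206\,RL_0\le412\,\Gamma L_0=\kappa$, we have $f\in\PL$.

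Fix $\bx\in\Z^n$ and put $\bw:=\bx-\bc$, so that $\|\bw\|\ge d$. Let $\bw_j$ be the restriction of $\bw$ to block $j$. Call this block \emph{heavy} if the entry of $\bw$ at its selected position exceeds $\|\bw_j\|/8$. At most $64$ entries of a block have this property. The blocks are therefore heavy independently, each with probability at most $128m/n$. The probability that more than $m/64$ blocks are heavy is at most
\[
2^m\Big(\frac{128\,m}n\Big)^{m/64}=\Big(\frac{C_0\,m}n\Big)^{m/64}=:p.
\]
If at most $m/64$ blocks are heavy, the Cauchy--Schwarz inequality yields
\[
\bz^T\bw\le M\Big(\frac18\sum_j\|\bw_j\|+\sum_{j\text{ heavy}}\|\bw_j\|\Big)\le\frac{M\sqrt m}4\,\|\bw\|=\frac{\Gamma d}4\,\|\bw\|.
\]
Consequently,
\[
\bv^T\bw\le\frac{\Gamma/4+1}{\Gamma-1}\,\|\bw\|\le\frac12\|\bw\|.
\]
By Lemma~\ref{lem:valley}, $f$ then agrees near $\bx$ with the quadratic $\frac L{2L_0}\|\cdot-\,\bc\|^2$, which does not depend on $\bz$.

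As in Proposition~\ref{prop:blind}, apply the union bound to the queries of the run on this quadratic. That run coincides with the run on $f$ except with probability $Np$. Its output is independent of $\bz$, and so it equals $\bz$ with probability at most $(2m/n)^m\le p$. Averaging over $\bz$ completes the proof.
\end{proof}

Fix $\kappa\ge\kappa_0$ and a positive integer $r$, and take $m=64(r+1)$ in (b). A method with $n^r$ queries has vanishing success probability as $n\to\infty$, unless
\[
M>\frac{\kappa\sqrt n}{8\kappa_0\sqrt{r+1}}.
\]
Together with (a), this shows that the required number of guard bits is $\log_2(\kappa\sqrt n)$, up to an additive constant that depends only on $r$. Replacing strong convexity by the PL inequality thus costs $\frac12\log_2n+\mathcal O(1)$ bits per coordinate, although GD needs $\mathcal O(\kappa)$ steps per digit of accuracy on both classes in exact arithmetic.

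\section{Comparison with classical rounding methods}\label{sec:comparison}
First let $\F=\T=u\Z$ and $\bx^*\in\T^n$. Since $|\rn(y)-s|\le2|y-s|$ for $s\in\T$, GD with $\rn$ converges exactly if $2q<1$, that is, if $\kappa<3$. For $\kappa>3$, no fixed stepsize $\tau$ works on all of $\SC$. If $\tau\mu<\frac12$, GD stagnates at $x=u$ for $f(x)=\mu x^2/2$. Otherwise $\tau L>\frac32$, and for $f(x)=Lx^2/2$ no nonzero iterate is followed by zero. For $\sr$, the exponential hitting times of \cite{kimpark} occur for condition numbers arbitrarily close to one. By Corollary~\ref{cor:exact}, halving the noise amplitude gives logarithmic hitting times for all $\kappa<3+2\sqrt2$.

For larger $\kappa$, one might run a classical rule with a few guard bits and round to $\T$ at the end. The next proposition shows that this fails in high dimension. Its proof is in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:classical}
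Let $\F=u\Z$ and $\kappa>3+2\sqrt2$, so that $K>1$. Consider the iteration
\[
\bx^{(k+1)}=\bx^{(k)}-\fix\big(t_k\nabla f(\bx^{(k)})\big),
\]
with any prescribed stepsizes $t_k$ and any rounding rule with $\fix(0)=0$, such as $\rn$, $\sr$, or $\sre$. There is $\gamma>0$, depending only on $\kappa$, such that the following holds for all large $n$. For some $f\in\SC$ with $\bx^*=\zero$ and some $\bx^{(0)}\in\F^n$, with probability at least $1-e^{-\gamma n}$,
\[
|x_1^{(k)}|=Ju\quad\text{for all }k\le e^{\gamma n},\qquad J:=\Big\lfloor\sqrt{(K-1)(n-1)/8}\,\Big\rfloor.
\]
\end{proposition}

Rounding such an iterate to $\T^n$ gives a wrong first coordinate whenever $M<2J$. These methods therefore need at least $\frac12\log_2n-\mathcal O(1)$ guard bits, even on strongly convex problems. What they have in common is that the rounding depends only on the update. In particular, the bias of $\sre$ follows the sign of the gradient. The bias of $\srl$ depends on the position of the iterate within its gap of $\T$, and this removes the dependence on $n$.

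\section{Conclusion}\label{sec:conclusion}
We have determined the precision that low-precision optimization needs in order to find a representable minimizer. For strongly convex problems, the threshold is $2^b=(\kappa+1)^2/(8\kappa)$, in fixed-point and floating-point formats alike. Above it, GD with target-biased stochastic rounding converges linearly to the exact answer, and has the optimal accuracy constant when the answer is not representable. Below it, no method succeeds with subexponentially many evaluations. A scalar rounding rule is likewise optimal for every continuous coordinate-wise error measure. Under the PL inequality, an additional $\frac12\log_2n$ bits are unavoidable once $\kappa$ exceeds an absolute constant.

The lower bounds are worst-case statements for large $n$, and their constants $\gamma$, $\kappa_0$, and $C_0$ have not been optimized. They use nonquadratic objectives, as they must, since $n+1$ exact gradients determine the minimizer of a strongly convex quadratic. We have not treated equality in \eqref{eq:threshold}, the sharp requirement under the PL inequality for small $\kappa$, or stochastic gradients. The behavior of $\srl$ in the training of neural networks remains to be tested.

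\appendix
\section{Proofs of lemmas}\label{app:lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scalar}]
Write $r:=\dist(s,\T)$ and $X:=\lambda+(M-1)^2$, so that $B_\lambda=X/(\lambda(M^2-X))$. Direct computation gives
\[
\lambda+\frac1{B_\lambda}=\frac{\lambda M^2}X,\qquad B_\lambda-1=\frac{(\lambda-M+1)^2}{\lambda(M^2-X)}\ge0.
\]
We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\frac{(p_1+p_2)^2}{a_1+a_2}\le\frac{p_1^2}{a_1}+\frac{p_2^2}{a_2}\qquad(a_1,a_2>0).
\end{equation}

Suppose first that $\T$ has a largest element $z$ and $y>z$. Then $\srl(y)=z$. If $s\le z$, then $|z-s|\le|y-s|$, and if $s>z$, then $|z-s|=r$. In both situations \eqref{eq:scalar} holds. The same argument applies below a smallest element of $\T$.

Otherwise $y$ lies in a gap of $\T$. After a shift, a rescaling, and possibly a reflection, this gap is $[-M/2,M/2]$, its points in $\F$ have spacing one, and $y\ge0$. Let $y_0:=\lambda M/(2(1+\lambda))$.

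Assume that $y\le y_0$. Then $w:=P_\lambda(y)=(1+1/\lambda)\,y\in[0,M/2]$. Let $\theta$ be the fractional part of $M/2-w$. By \eqref{eq:srvar}, the left-hand side of \eqref{eq:scalar} is $(w-s)^2+\theta(1-\theta)$. Moreover,
\[
\Big(1+\frac1\lambda\Big)(y-s)^2-(w-s)^2=\frac{s^2}\lambda-\frac{w^2}{1+\lambda}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:sandwich}
\frac{w^2}{1+\lambda}+\theta(1-\theta)\le\frac X{4\lambda}\le\frac{s^2}\lambda+B_\lambda r^2.
\end{equation}
Since $0\le w\le M/2-\theta=(\frac12-\theta)+\frac{M-1}2$, inequality \eqref{eq:cs} gives
\[
\frac{w^2}{1+\lambda}\le\Big(\frac12-\theta\Big)^2+\frac{(M-1)^2}{4\lambda}.
\]
Adding $\theta(1-\theta)=\frac14-(\frac12-\theta)^2$ proves the first inequality in \eqref{eq:sandwich}. Every point of $\T$ has modulus at least $M/2$, so $|s|+r\ge M/2$. By \eqref{eq:cs},
\[
\frac{s^2}\lambda+B_\lambda r^2\ge\frac{M^2/4}{\lambda+1/B_\lambda}=\frac X{4\lambda},
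\]
which is the second inequality.

Assume next that $y_0<y\le M/2$. Then $\srl(y)=\srl(y_0)=M/2$. If $s\le y_0$, the claim follows from the one for $y_0$, because $|y_0-s|\le|y-s|$. If $y_0<s<M/2$, then $M/2-s=r$ and we use $B_\lambda\ge1$. If $s\ge M/2$, then $|M/2-s|\le|y-s|$.

Finally, for $s\in\T$ the last term in \eqref{eq:scalar} vanishes, and the remaining terms are continuous in $\lambda$. Letting $\lambda\uparrow2M-1$ proves the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hide}]
We use the following theorem of Wells \cite{wells}; see also \cite{azagra}. Let $U\subseteq\R^n$ and $\Lambda>0$. Suppose that $h:U\to\R$ and $G:U\to\R^n$ satisfy, for all $\bx,\by\in U$,
\begin{equation}\label{eq:wells}
\Big|h(\by)-h(\bx)-\tfrac12\,(G(\bx)+G(\by))^T(\by-\bx)\Big|\le\frac\Lambda4\,\|\by-\bx\|^2-\frac1{4\Lambda}\,\|G(\by)-G(\bx)\|^2.
\end{equation}
Then $h$ extends to a differentiable function on $\R^n$ whose gradient is $\Lambda$-Lipschitz and equals $G$ on $U$.

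By translation, assume that $\bc=\zero$, and write $W:=W_{\zero,\bz}$. Since $q<1$, we have $\bz\notin W$. Take $U:=W\cup\{\bz\}$ and $\Lambda:=q/t=(L-\mu)/2$. Set $h=0$ and $G=\zero$ on $W$, and
\[
h(\bz):=-\frac{\|\bz\|^2}{2t},\qquad G(\bz):=-\frac\bz t.
\]
Condition \eqref{eq:wells} is symmetric in the two points, and it is immediate if both lie in $W$. For $\bx\in W$ and $\by=\bz$, its left-hand side is $|\bz^T\bx|/(2t)$. Using $1/q-q=q/K$, its right-hand side is
\[
\frac1{4t}\Big(q\,\|\bx-\bz\|^2-\frac{\|\bz\|^2}q\Big)
=\frac1{4t}\Big(q\,\|\bx\|^2-\frac qK\,\|\bz\|^2-2q\,\bz^T\bx\Big)
\ge\frac{4-2q}{4t}\,|\bz^T\bx|\ge\frac{|\bz^T\bx|}{2t}.
\]
Hence $h$ extends, and we put $f_{\zero,\bz}:=f_\zero+h$. This function is strongly convex with constant $1/t-\Lambda=\mu$, and its gradient is Lipschitz with constant $1/t+\Lambda=L$. The gradient vanishes at $\bz$, and the function equals $f_\zero$ on $W$.
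\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:valley}]
Write $\xi:=\bv^T\bx$, $r:=\|\bx-\xi\bv\|$, and $a:=\xi+\frac14$. Define $\phi(a):=0$ for $a\le0$, and $\phi(a):=\int_0^a\min\{\tau,R\}\,d\tau$ for $a>0$. Fix a smooth nonincreasing function $\omega$ that equals one on $(-\infty,\frac14]$ and zero on $[1,\infty)$. Set
\[
g(\bx):=\tfrac12\|\bx\|^2-H(\bx),\qquad
H(\bx):=\begin{cases}\phi(a)\,\omega(r^2/a^2),&a>0,\\ 0,&a\le0.\end{cases}
\]

\emph{Agreement with the quadratic.} The function $H$ vanishes on the open set $\{r>a\}$. Let $\|\bx\|\ge1$ and $\xi\le\frac12\|\bx\|$. If $\xi<-\frac12\|\bx\|$, then $a<0\le r$. Otherwise, $r\ge\frac{\sqrt3}2\|\bx\|>\frac34\|\bx\|\ge a$. Thus $\bx$ lies in this open set.

\emph{Smoothness.} Where $a>0$ and $r\le a$, the gradient and the Hessian of $r^2/a^2$ have norms at most $4/a$ and $16/a^2$. Also $0\le\phi\le a^2/2$, $0\le\phi'\le a$, and $0\le\phi''\le1$ for $a\ne R$. By the product rule, $\|\nabla H\|=\mathcal O(a)$ for $a>0$, so $H$ is continuously differentiable on $\R^n$. Off the hyperplanes $a=0$ and $a=R$, its Hessian is bounded by a constant that depends only on $\omega$. Hence $\nabla g$ is Lipschitz with an absolute constant $L_0$.

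\emph{The minimizer.} Let $\psi(\xi):=\frac12\xi^2-\phi(\xi+\frac14)$. Then
\[
\psi'(\xi)=\begin{cases}\xi,&\xi\le-\frac14,\\[0.5mm] -\frac14,&-\frac14\le\xi\le R-\frac14,\\[0.5mm] \xi-R,&\xi\ge R-\frac14.\end{cases}
\]
So $\psi$ has the unique minimizer $R$, with $\psi(R)=-R/4$. We have $g\ge\frac12r^2+\psi(\xi)$, with equality at $R\bv$. Hence $R\bv$ is the unique minimizer of $g$, and $g^*:=g(R\bv)=-R/4$.

\emph{The gradient inequality.} Suppose that $r<a/2$. Then $g=\frac12r^2+\psi(\xi)$ locally, and $\|\nabla g\|^2=r^2+\psi'(\xi)^2$. If $\xi\ge R-\frac14$, then $g-g^*=\frac12\|\nabla g\|^2$. Otherwise $\psi'(\xi)=-\frac14$ and $\psi(\xi)\le\psi(-\frac14)=\frac1{32}$, so
\[
g-g^*\le\tfrac12r^2+\tfrac1{32}+\tfrac14R\le(\tfrac12+4R)\,\|\nabla g\|^2.
\]
Now suppose that $r\ge a/2$. Since $H$ is nonincreasing in $r$ and nondecreasing in $\xi$, we have $\partial_rg\ge r$ and $\partial_\xi g\le\xi$. If $\xi\le0$, this gives $\|\nabla g\|\ge\|\bx\|$. If $\xi>0$, then $r\ge\xi/2$, and so $\|\nabla g\|\ge r\ge\|\bx\|/\sqrt5$. Furthermore, $\frac14\le2r-\xi\le\sqrt5\,\|\bx\|$, which gives $\|\bx\|^2\ge\frac1{80}$. Using $H\ge0$ and $R\ge1$, we conclude that
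\[
g-g^*\le\tfrac12\|\bx\|^2+\tfrac14R\le(\tfrac12+20R)\,\|\bx\|^2\le103\,R\,\|\nabla g\|^2.\qedhere
\]
\end{proof}

\section{Proofs of propositions}\label{app:props}

\begin{proof}[\bf Proof of Proposition~\ref{prop:classical}]
Rescale so that $u=1$. Let $\bc:=(0,\frac12,\dots,\frac12)^T$ and $\bz:=(J,z_2,\dots,z_n)^T$, where $z_2,\dots,z_n$ are independent and uniform in $\{0,1\}$. With $\delta:=(K-1)/(2K)$, every $\bx\in\Z^n$ satisfies
\[
\frac{\|\bz-\bc\|^2}K=\frac1K\Big(J^2+\frac{n-1}4\Big)\le(1-\delta)\,\frac{n-1}4\le(1-\delta)\,\|\bx-\bc\|^2.
\]
Thus $\bx\in W_{\bc,\bz}$ unless \eqref{eq:leak} holds with this $\delta$.

Run the iteration on $f_\bc$ from $\zero$. Its iterates are independent of $\bz$. Their first coordinate remains zero, because the first partial derivative vanishes there and $\fix(0)=0$. For any $\bx\in\Z^n$ with $x_1=0$, the inner product in \eqref{eq:leak} is a sum of independent centered terms. By Hoeffding's inequality, \eqref{eq:leak} has probability at most $2\exp(-q^2\delta^2(n-1)/32)$.

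For small $\gamma$ and large $n$, the union bound shows that the runs on $f_\bc$ and $f_{\bc,\bz}$ coincide up to step $e^{\gamma n}$ with probability at least $1-e^{-\gamma n}$. Fix a value of $\bz$ for which this bound holds. The iteration commutes with translations by vectors of $\Z^n$. Hence $f:=f_{\bc,\bz}(\,\cdot+\bz)$ and $\bx^{(0)}:=-\bz$ have the required properties.
\end{proof}

\end{document}
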